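\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\remarks}{\noindent\textbf{Remarks}: }

\title{How Much Data Can Augmentation Create under Label Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation (DA) is often described as a way to enlarge a training set. Zheng and Teng analyze DA under label noise on the opposite premise, that it adds no independent examples, and they ask when it raises the noise rate. We determine how far this premise can be relaxed by any DA method. An augmenter knows the input distribution, receives $n$ examples labeled by a class of VC dimension $d$ with flip rate $\eta$, and must return a larger dataset that is close to i.i.d.\ in total variation. In the worst case, the number of examples it can add is
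\[
\Theta\Big(\frac nK\sqrt{1+\eta K}\Big),\qquad K=d\Big(1+\frac{\ln(n/d)}{\ln(e/\eta)}\Big),
\]
uniformly over $\eta$ bounded away from $1/2$. Constant label noise therefore changes the yield from $n/d$ to $n/\sqrt{d\ln(en/d)}$, a gain unless $n$ is exponential in $d$. We then show that, for large $d$, enlarging the dataset by a constant factor $\rho$ forces the noise rate up to the value $\eta'$ with $1-2\eta'=(1-2\eta)/\rho$. This holds for linear classifiers, however accurately they can be learned, and padding with coin-flip labels attains it. Finally, we find the optimal yield for instance-dependent noise in any band $[a,b]$ below $1/2$. The gain from noise disappears when $a=0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data augmentation (DA) produces new training examples from old ones. The guarantees of learning theory, however, are mostly stated for i.i.d.\ data, and an augmented dataset inherits them only if it behaves like an i.i.d.\ sample. Label noise adds a second concern, because the labels of the new examples are derived from labels that may be wrong.

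\citet{zt} study DA under label noise and make three points that motivate this work. First, they confine their analysis to online DA with the sample size held at $n$, on the grounds that generated examples are not independent ones (their Sections 2 and 3.1). Second, they ask whether the noise rate after DA is larger or smaller than before (their Section 3.2). Third, they conclude that DA amplifies uncertainty. The first point is a modeling premise, and the third rests mainly on upper bounds that become looser under DA. Their analysis thus leaves open whether a better method could enlarge the dataset, keep it i.i.d., and leave the noise rate alone.

In this work, we answer this question with matching upper and lower bounds. We allow any stochastic map from datasets to datasets. This covers transformation kernels, label mixing, pseudo-labeling and generative models. We also give the map full knowledge of the input distribution, so only the labels are scarce. Its output is compared with a true i.i.d.\ sample in total variation, as in the sample amplification problem of \citet{agsv}.

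Our contributions are the following.
\begin{enumerate}
\item[(1)] We determine, up to constants, how many examples can be added at an unchanged noise rate, jointly in the sample size, the VC dimension, the noise rate and the allowed error (Corollary~\ref{cor:yield}). The answer is not monotone in the way one might expect: symmetric noise can increase it by a factor of nearly $\sqrt d$. The main step is a lower bound against all DA methods (Theorem~\ref{thm:lower}).
\item[(2)] We find the exact noise cost of enlarging a dataset by a constant factor (Theorem~\ref{thm:cost}). To first order, the sample size times $1-2\eta$ cannot increase. This is a precise sense in which DA must propagate noise.
\item[(3)] We extend the first result to instance-dependent noise with flip probabilities in $[a,b]$ (Theorem~\ref{thm:band}). One formula covers symmetric noise, Massart noise and all bands between them.
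\end{enumerate}

\section{Related Works}
\label{sec:related}

Most theory of DA fixes a transformation and studies its effect on a learner. \citet{cdl} prove variance reduction under group invariance, \citet{lkdm} and \citet{hoa} show that DA can also hurt, and \citet{smb} study its sample complexity in the PAC model. \citet{zt} bring label noise into this line of work. None of these papers bounds what an arbitrary augmenter can produce.

That question goes back to \citet{lecam} and \citet{mammen}, who compared experiments with $n$ and $n+m$ observations. \citet{agsv} posed it as sample amplification and solved it for discrete distributions and Gaussian means. The closest work to ours is \citet{aghsv}. They show that one can add about $\sqrt{n/r}$ samples when the distribution can be learned with $\chi^2$-risk $r$, by shuffling synthetic samples into real ones. They also prove an $n/\sqrt d$ limit for product models, and the rate $n/\sqrt{s\log d}$ for $s$-sparse Gaussian means. For labeled data without noise, \citet{bcm} exhibit classes for which adding one example is as hard as learning. We know of no earlier treatment of noisy labels. Our augmenter uses the shuffling idea, and for $\eta\ge1/K$ its yield at an unchanged noise rate also follows from the $\chi^2$ bound and Lemma~\ref{lem:learn}. That bound degenerates as $\eta\to0$, and the $n/\sqrt d$ limit does not detect $\eta$. Our lower bounds close the gap between them.

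Several tools come from elsewhere. Learning rates under bounded noise are due to \citet{mn}. To keep the rate sharp as $\eta\to0$, we use the one-inclusion graph of \citet{hlw} on the whole cube, in the spirit of \citet{long}. Stronger agnostic bounds than the one we need are proved by \citet{ahv} and \citet{mqz}. Our hard class is a random code, and the truncation of likelihood ratios in its analysis is borrowed from channel resolvability \citep{hv}.

\section{A Classical Learning Perspective}
\label{sec:sym}

\subsection{Setup}

\noindent\textbf{Basic Data Assumption}. Let $\mu$ be a distribution on an input space $\cX$, and let $\cH\subseteq\{0,1\}^{\cX}$. We take $\cX$ countable to avoid questions of measurability. For a function $h$ and a noise rate $\eta$, let $P_{h,\eta}$ be the law of $(x,y)$, where $x\sim\mu$ and $y$ is $h(x)$ flipped with probability $\eta$. The training set is $D\sim P_{h,\eta}^n$ for an unknown $h\in\cH$. The noise rates of all training and target distributions are at most a fixed $\eta_{\max}<1/2$.

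\medskip\noindent\textbf{Data Augmentation}. An \emph{augmenter} is a stochastic kernel $T$ from datasets of size $n$ to datasets of size $N\ge n$. It may depend on $\cH$, $\mu$ and the noise rates, but not on $h$. It may delete, move or relabel the original examples. We write $TP$ for the law of its output when its input has law $P$.

\begin{definition}[Augmentation Error]
For an input noise rate $\eta$ and an output noise rate $\eta'$, let
\[
\delta_{\cH,\mu}(n,\eta;N,\eta')=\inf_T\sup_{h\in\cH}\TV\big(TP_{h,\eta}^n,\;P_{h,\eta'}^N\big).
\]
Let $\delta_d$ be the supremum of $\delta_{\cH,\mu}$ over all $(\cX,\cH,\mu)$ with VC dimension at most $d$. Let $\delta_d^{\rm lin}$ be the supremum over finite $\cX\subset\mathbb R^d$ and all $\mu$, with $\cH$ the affine halfspaces.
\end{definition}
\remarks (a) This is the Le Cam deficiency of one experiment with respect to the other. (b) If $T$ has error $\delta$, every high-probability guarantee for $N$ i.i.d.\ examples holds for its output, with an additional failure probability $\delta$.

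\medskip\noindent\textbf{Others}. The constants $c,C>0$, and those hidden in $\asymp$, depend only on $\eta_{\max}$. The constant $C_\varepsilon$ may also depend on $\varepsilon$. Their values can change from line to line. For $n\ge d\ge1$, define
\begin{equation}
\label{eq:Kw}
K_\eta=d\Big(1+\frac{\ln(n/d)}{\ln(e/\eta)}\Big),\qquad
w(\eta,\eta')=\frac{n}{K_\eta}\sqrt{1+\eta'K_\eta},
\end{equation}
with $K_0=d$. Then $d\le K_\eta\le n$ and $1\le w\le2n/\sqrt d$. The \emph{gap} that an augmenter has to fill is
\[
G=(1-2\eta')N-(1-2\eta)n .
\]
Finally, $t_+=\max\{t,0\}$.

\subsection{A Warm-up Analysis}

We start with a simple augmenter. Let $\eta\le\eta'$ and $q=(1-2\eta')/(1-2\eta)$. Then
\begin{equation}
\label{eq:mix}
P_{h,\eta'}=qP_{h,\eta}+(1-q)P_{h,1/2},
\end{equation}
and $P_{h,1/2}$ can be sampled without knowing $h$. An output of size $N$ therefore needs about $qN$ real examples, and there are enough of them when $G<0$. Any shortfall is filled with pseudo-labels.

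\begin{definition}[Padding Augmenter]
\label{def:pad}
Train a predictor $\hat h$ on the first $\lfloor n/2\rfloor$ examples, using Lemma~\ref{lem:learn}. Draw $U\sim\Bin(N,q)$. Output, in uniformly random order, the first $\min\{U,n\}$ training examples, $(U-n)_+$ fresh draws from $P_{\hat h,\eta}$, and $N-U$ fresh inputs labeled by fair coins.
\end{definition}

\begin{theorem}[Achievable Augmentation]
\label{thm:upper}
For $N\ge n\ge d$ and $\eta\le\eta'$, the padding augmenter gives
\[
\delta_d(n,\eta;N,\eta')\le C\,\frac{G_++\sqrt{n(\eta'-\eta)}}{w(\eta,\eta')} .
\]
\end{theorem}
\remarks (a) The second term vanishes when $\eta'=\eta$, and it contributes at most $C\sqrt{K_\eta/n}$ in general. (b) The augmenter uses $\mu$ only through fresh unlabeled inputs. (c) All proofs are in Appendix~\ref{app}.

\medskip
The scale $w$ has a simple meaning. The predictor errs on a region of mass about $K_\eta/n$, so $m$ pseudo-labels put about $mK_\eta/n$ wrong labels there. A true sample already has about $\eta'K_\eta$ wrong labels in that region. The extra ones go unnoticed while their number is small compared with $\sqrt{1+\eta'K_\eta}$, that is, while $m\ll w$. Noise plays two roles: it makes $h$ harder to learn, and it conceals the mistakes of $\hat h$.

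\subsection{Analysis}

The padding augmenter looks wasteful. It never corrects a label, and it does not favor inputs on which it is confident. The next theorem shows that, in the worst case, such refinements gain only a constant factor.

\begin{theorem}[Lower Bound for All Augmenters]
\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $N\ge n\ge d\ge C_\varepsilon$ and all $\eta,\eta'$,
\[
G\ge C_\varepsilon\,w(\eta,\eta')\quad\Longrightarrow\quad\delta_d(n,\eta;N,\eta')\ge1-\varepsilon .
\]
\end{theorem}
\remarks (a) For $\eta\le\eta'$ and $K_\eta\ll n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the transition from error near $0$ to error near $1$ at $G\asymp w(\eta,\eta')$. (b) The theorem also covers $\eta'<\eta$, so it limits methods that clean the labels.

\medskip
The proof uses a class in which every hypothesis is positive on a random set of mass $p$, a small multiple of $K_\eta/n$. The all-zero predictor is then very accurate. Nevertheless, so many hypotheses remain plausible after seeing $D$ that the augmenter cannot select new inputs that are safer than random ones. A new label $0$ risks a false negative, and a new label $1$ is almost surely a false positive. When each kind of mistake is divided by the mass of its class, both choices cost the same as a coin flip. Taking $\eta'=\eta$ gives our main rate.

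\begin{corollary}[Yield at an Unchanged Noise Rate]
\label{cor:yield}
For all $n\ge d\ge C$, $m\ge1$ and $\eta\in[0,\eta_{\max}]$,
\[
\delta_d(n,\eta;n+m,\eta)\asymp\min\Big\{1,\ \frac mn\cdot\frac{K_\eta}{\sqrt{1+\eta K_\eta}}\Big\}.
\]
\end{corollary}
\remarks (a) At a small error $\delta$, about $\delta\,w(\eta,\eta)$ examples can be added. We call $w(\eta,\eta)$ the \emph{yield}. (b) The yield is $n/d$ at $\eta=0$, and of order $n/\sqrt{d\ln(en/d)}$ at any fixed $\eta>0$. Constant noise therefore helps when $\ln(en/d)\ll d$ and hurts when $\ln(en/d)\gg d$. (c) If $n$ is polynomial in $d$, the yield stays of order $n/d$ until $\eta$ reaches $1/d$. It then grows as $n\sqrt{\eta/d}$ for as long as $\eta$ is polynomially small. (d) There is no conflict with data processing, since the target sample becomes noisier along with the input.

\medskip
This dependence on $\eta$ is not peculiar to random classes.

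\begin{theorem}[Linear Classifiers]
\label{thm:lin}
For $d\ge C$, $n\ge d^2$, $m\ge1$ and $\eta\in[0,\eta_{\max}]$,
\[
\delta^{\rm lin}_d(n,\eta;n+m,\eta)\ge c\min\Big\{1,\ \frac mn\cdot\frac{d}{\sqrt{1+\eta d}}\Big\}.
\]
\end{theorem}
\remarks Halfspaces have VC dimension $d+1$. The bound thus matches Theorem~\ref{thm:upper} within a factor $O(\ln n)$, and within a constant when $\eta$ is polynomially small in $n$.

\medskip
The yield is always $O(n/\sqrt d)$, whereas DA is usually meant to multiply the size of a dataset. This is possible only at a higher noise rate, which we can identify exactly.

\begin{theorem}[Noise Cost of Enlargement]
\label{thm:cost}
Fix $\eta,\eta'\in[0,1/2)$ and $\rho\ge1$, and let $N=\lceil\rho n\rceil$.
\begin{enumerate}
\item[(i)] If $\rho(1-2\eta')<1-2\eta$, then $\delta_{\cH,\mu}(n,\eta;N,\eta')\to0$ as $n\to\infty$, uniformly in $\cH$ and $\mu$.
\item[(ii)] If $\rho(1-2\eta')>1-2\eta$, then $\delta^{\rm lin}_d(n,\eta;N,\eta')\to1$ as $d\to\infty$, uniformly in $n\ge d$.
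\end{enumerate}
\end{theorem}
\remarks (a) The threshold is $\eta'=\frac12-\frac{1-2\eta}{2\rho}$. Doubling a clean dataset costs a noise rate of $1/4$. (b) Part (i) needs only coin-flip padding. Part (ii) holds even if $n/d\to\infty$, when $h$ can be learned with vanishing error. (c) The limit is stricter than a comparison of channel capacities suggests. At $\eta=0$ and $\eta'=1/4$, the capacities have ratio about $5.3$, while the largest factor is $2$.

\section{An Instance-Dependent Noise Perspective}
\label{sec:band}

\subsection{Setup}

\noindent\textbf{Basic Data Assumption}. \citet{zt} distinguish symmetric noise from semantic noise, whose rate depends on the input. For $\nu:\cX\to[0,1]$, let $P_{h,\nu}$ be the law under which the label of $x$ is flipped with probability $\nu(x)$. We assume only that $\nu$ takes values in a known band $[a,b]\subseteq[0,\eta_{\max}]$. Symmetric noise is the case $a=b$, and Massart noise is the case $a=0$.

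\medskip\noindent\textbf{Data Augmentation}. The augmenter knows $\cH$, $\mu$, $a$ and $b$, but neither $h$ nor $\nu$. Its worst-case error over classes of VC dimension at most $d$ is
\[
\delta_d^{[a,b]}(n,m)=\sup_{\cX,\cH,\mu}\ \inf_T\ \sup_{h\in\cH,\ a\le\nu\le b}\TV\big(TP_{h,\nu}^n,\;P_{h,\nu}^{n+m}\big).
\]

\subsection{Analysis}

\begin{theorem}[Yield under Instance-Dependent Noise]
\label{thm:band}
For $n\ge d\ge C$, $m\ge1$ and $0\le a\le b\le\eta_{\max}$,
\[
\delta_d^{[a,b]}(n,m)\asymp\min\Big\{1,\ \frac mn\cdot\frac{K_b}{\sqrt{1+aK_b}}+\frac{m(b-a)}{\sqrt{bn}}\Big\},
\]
where the last term is zero if $b=0$.
\end{theorem}
\remarks (a) The upper bound is attained by adding $m$ draws from $P_{\hat h,a}$ and shuffling. (b) Under Massart noise the yield is of order $\min\{n/K_b,\sqrt{n/b}\}$, which never exceeds the noiseless value $n/d$. (c) When $a$ is bounded away from zero, the symmetric yield keeps its order exactly when $b-a=O(\sqrt{K_b/n})$.

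\medskip
The theorem separates three effects of noise. The largest flip rate sets the difficulty of learning, through $K_b$. The smallest flip rate sets how many mistakes can be concealed. The width of the band measures the cost of not knowing $\nu$. For a band of fixed positive width, this last cost caps the yield at order $\sqrt n$, even when $h$ is known.

\section{Discussion}
\label{sec:disc}

\noindent\textbf{(1) The premise of a fixed sample size}. The premise of \citet{zt} is right to first order in the worst case: for large $d$, no method enlarges the dataset by a constant factor at the same noise rate. It is not exact, and Corollary~\ref{cor:yield} gives the size of the correction.

\medskip\noindent\textbf{(2) Two meanings of noise propagation}. \citet{zt} measure noise by the distance between the clean and noisy risk minimizers, for a kernel that acts on one example at a time. We use the flip rate of the i.i.d.\ sample that the output imitates. Our results therefore do not sharpen their inequalities term by term. They give a threshold for the comparison of noise rates that motivates those inequalities, and the threshold applies to every augmenter.

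\medskip\noindent\textbf{(3) Total variation}. Closeness in total variation is what allows all i.i.d.\ guarantees to be transferred at once. A particular learner can benefit from augmented data that fail this test, and our lower bounds do not say otherwise.

\section{Conclusion}
\label{sec:concl}

We have determined how many i.i.d.\ examples DA can create under symmetric and instance-dependent label noise, and how much noise it must introduce to multiply the size of a dataset. Pseudo-labeling, coin-flip padding and shuffling are optimal in the worst case.

Some limitations remain. The lower bounds require $d$ to exceed a constant, and particular classes can have larger yields. The constants deteriorate as $\eta_{\max}\to1/2$. For $\eta'>\eta$ we locate the transition, but not the size of the error below it. For linear classifiers a logarithmic gap remains in the yield. We make no claim about computational efficiency.

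\appendix
\section{Lemmas \& Proofs}
\label{app}

\subsection{Lemmas}

We use four standard facts.
\begin{enumerate}
\item[(F1)] A set $V\subseteq\{0,1\}^t$ of VC dimension at most $d$ has $|V|\le\binom t{\le d}$, which is at most $(et/d)^d$ for $t\ge d$ \citep{sauer}.
\item[(F2)] For such a $V$, the edges of the cube with both ends in $V$ can be oriented so that every out-degree is at most $d$ \citep{hlw}.
\item[(F3)] If $F\sim\Bin(j,a)$ with $a\le1/2$, then $\TV(F,F+1)=\max_i\Pr(F=i)\le C/\sqrt{1+aj}$.
\item[(F4)] Consider $R$ averages, each of $L$ i.i.d.\ variables in $[0,A]$. Their expected maximum exceeds their largest mean by at most $A\sqrt{\ln R/(2L)}$ (Hoeffding's maximal inequality).
\end{enumerate}

\begin{lemma}[Learning under Bounded Noise]
\label{lem:learn}
Let $\cH$ have VC dimension at most $d\le n$. There is a randomized learner that uses $\lfloor n/2\rfloor$ examples from $P_{h,\nu}$ and satisfies $\E\,\mu(\hat h\ne h)\le CK_\eta/n$ whenever $h\in\cH$ and $\nu\le\eta\le\eta_{\max}$.
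\end{lemma}
\begin{proof}
The claim is trivial for $n<8d$. Otherwise let $t=\lfloor n/4\rfloor$.

\emph{Cleaning.} Given $t$ examples, choose uniformly among the patterns of $\cH$ on their inputs that disagree with the fewest labels. Let $J$ be the Hamming distance from this pattern to that of $h$. If $\eta=0$, then $J=0$. Otherwise put $\beta=2\sqrt{\eta(1-\eta)}$. A pattern at distance $j$ can be chosen only if at least half of the corresponding $j$ labels are flipped. By Chernoff's bound this has probability at most $\beta^j$. By (F1),
\[
\E J\le\int_0^\infty\min\{1,(et/d)^d\beta^u\}\,du=\frac{d\ln(et/d)+1}{\ln(1/\beta)}\le CK_\eta ,
\]
since $\ln(1/\beta)\ge c\ln(e/\eta)$ on $(0,\eta_{\max}]$. By exchangeability, the last coordinate is wrong with probability $\E J/t$.

Set aside $t-1$ examples as a context. Append each further example to the context on its own, run the procedure with fresh randomness, and replace its label by the last coordinate of the chosen pattern. Given the context, the relabeled examples are i.i.d.\ with input law $\mu$. Their labels differ from $h$ with some probability $\tau$, and $\E\tau\le CK_\eta/t$.

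\emph{Prediction.} Let $V$ be the patterns of $\cH$ on $t$ inputs, and let $V_r$ be the vectors within distance $r$ of $V$. We have $\binom k{\le j}\le4^j(5/4)^k$. So if $V_r$ shatters $k$ coordinates, then
\[
2^k\le\binom k{\le d}\binom k{\le r}\le4^{d+r}(25/16)^k,
\]
which gives $k\le6(d+r)$. Orient each edge of the cube as in the orientation (F2) of the smallest $V_r$ containing both its ends. A vertex at distance $r$ from $V$ meets only the orientations of $V_r$ and $V_{r+1}$, so its out-degree is at most $12r+18d$.

Place $t-1$ relabeled examples and a test input in random order. The known labels determine an edge, and $\hat h$ predicts according to its head. Give the test input a relabeled label too. The prediction differs from that label exactly when the edge leaves the full label vector. The test position is uniform, and the label vector has expected distance at most $t\tau$ from $V$. So this event has probability at most $12\tau+18d/t$. Hence $\E\,\mu(\hat h\ne h)\le13\,\E\tau+18d/t$.
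\end{proof}

\begin{lemma}[Inverse Moment]
\label{lem:inv}
If $Y\ge0$ and $\Var Y\le\E Y=\lambda$, then $\E(1+Y)^{-1}\le7/(1+\lambda)$.
\end{lemma}
\begin{proof}
Chebyshev's inequality gives $\Pr(Y<\lambda/2)\le\min\{1,4/\lambda\}\le5/(1+\lambda)$. On the complement, $(1+Y)^{-1}\le2/(1+\lambda)$.
\end{proof}

\begin{lemma}[Concealing Pseudo-Labels]
\label{lem:hide}
Fix $h,\hat h$ with $r=\mu(\hat h\ne h)$, and let $a\le1/2$. Draw independently $j$ examples from $P_{h,a}$, $k$ from $P_{h,1/2}$ and $u$ from $P_{g,a}$. Pool them with any fixed examples and shuffle. The laws obtained for $g=h$ and $g=\hat h$ are within total variation $Cur/\sqrt{1+r(aj+k)}$.
\end{lemma}
\begin{proof}
Let $E=\{\hat h\ne h\}$. Condition on which draws have inputs in $E$, and on the values of all the other draws. This information has the same law in both cases. Let $J,J',J''$ count the draws in $E$ from the three groups.

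The inputs of these draws are i.i.d.\ from $\mu(\cdot\mid E)$, independently of which labels disagree with $h$. The shuffled dataset can therefore be generated from the number of disagreeing labels, by the same rule in both cases. This number is $F+F'$. Here $F$ is a sum of independent $\Bin(J,a)$ and $\Bin(J',1/2)$ variables in both cases, and $F'\in\{0,\dots,J''\}$ is independent of $F$. By (F3), the conditional distance is at most
\[
J''\,\TV(F,F+1)\le CJ''/\sqrt{1+aJ+J'} .
\]
The three counts are independent binomials, and $\E J''=ur$. Apply Jensen's inequality and Lemma~\ref{lem:inv} with $Y=aJ+J'$.
\end{proof}

\begin{lemma}[Subadditivity]
\label{lem:sub}
Fix a family of distributions, and let $\delta(m)$ be the optimal worst-case error for turning $P^n$ into $P^{n+m}$. If $\delta(m_0)\ge1/2$, then $\delta(m)\ge\frac14\min\{1,m/m_0\}$ for all $m\ge1$.
\end{lemma}
\begin{proof}
Apply an augmenter that adds $m$ examples $j=\lceil m_0/m\rceil$ times, each time to the first $n$ examples of the current dataset, and discard any surplus. By data processing and the triangle inequality, the errors add. Hence $\delta(m_0)\le j\,\delta(m)$.
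\end{proof}

The next lemma is the main lower bound. Its two noise levels let it serve in both Section~\ref{sec:sym} and Section~\ref{sec:band}.

\begin{lemma}[A Hard Class]
\label{lem:hard}
Let $a\le b$ and $a',b'$ lie in $[0,\eta_{\max}]$. For a function $h$ and a set $B\subseteq\cX$, let $(\nu,\nu')$ equal $(a,a')$ on $h^{-1}(1)\cup B$ and $(b,b')$ elsewhere. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Suppose that $N\ge n\ge d\ge C_\varepsilon$ and
\[
G:=(1-2a')N-(1-2a)n\ge C_\varepsilon\,w(b,a').
\]
Then there is a class $\cH$ of VC dimension at most $d$, on a finite set with uniform $\mu$, such that every augmenter has $\TV(TP^n_{h,\nu},P^N_{h,\nu'})\ge1-\varepsilon$ for some $h\in\cH$ and some $B$.
\end{lemma}
\begin{proof}
It suffices to obtain $1-6\varepsilon$ for $\varepsilon<1/6$. We may also assume $N\le N_0:=\lceil2n/(1-2\eta_{\max})\rceil$. Indeed, outputs can be discarded, and at $N=N_0$ we have $G\ge n\ge\frac12\sqrt d\,w(b,a')$, which meets the hypothesis for large $d$. Put
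\[
\cX=[M],\qquad M=\lceil N^2/\varepsilon\rceil,\qquad p=\frac{\varepsilon K_b}{64n},\qquad v=2a'N+G=N-n+2an .
\]
A sample of size at most $N$ has a repeated input with probability at most $\varepsilon$. Write $w=w(b,a')$. By \eqref{eq:Kw}, $n/K_b\le w$ and $a'n^2/K_b\le w^2$. Taking $C_\varepsilon$ large therefore ensures
\begin{equation}
\label{eq:small}
\frac{36v}{pG^2}\le\frac{C(w^2+Gw)}{\varepsilon G^2}\le\varepsilon .
\end{equation}
Let $\Pi$ be the prior under which the values $h(x)$ are i.i.d.\ Bernoulli$(p)$. Throughout, $B$ is a uniformly random subset of $\cX$, independent of $h$. We first prove the bound under $\Pi$, and then replace $\Pi$ by a small class.

\medskip\emph{Step 1: the test.} Define a cost
\[
f(x,y)=\frac{\mathbf 1\{h(x)=1,\ y=0\}}{p}+\frac{2\cdot\mathbf 1\{h(x)=0,\ x\in B,\ y=1\}}{1-p}\in[0,1/p].
\]
Let $Z$ be the total cost of an output dataset $D'$. The test, which depends on $(h,B)$, accepts $D'$ if its inputs are distinct and $Z\le v-G/2$.

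For a true sample with distinct inputs, the costs under $\Pi$ are i.i.d., with mean $2a'$ and variance at most $2a'/p$. Thus $\E Z=v-G$. By Chebyshev's inequality, a true sample is rejected with probability at most
\begin{equation}
\label{eq:true}
\varepsilon+4v/(pG^2).
\end{equation}

\emph{Step 2: augmenters under $\Pi$.} Let $\pi_y>0$ be the probability that a training label equals $y$. Then $a\le\pi_y\le1-a$. Fix a training set $D=((x_i,y_i))_{i\le n}$ with distinct inputs. Given $D$, the pairs $(h(x),\mathbf 1\{x\in B\})$ are independent over $x$, and Bayes' rule gives
\[
\E[f(x,y)\mid D]=
\begin{cases}
1,& x\text{ does not occur in }D,\\
a/\pi_y\le1,&(x,y)\in D,\\
(1-a)/\pi_{1-y}\ge1,&(x,1-y)\in D.
\end{cases}
\]
For every $D'$ with distinct inputs, it follows that
\[
z:=\E[Z\mid D]\ \ge\ z_*:=N-n+\sum_{i=1}^n\frac a{\pi_{y_i}},\qquad\Var(Z\mid D)\le\frac zp .
\]
Given the training inputs, the terms of the sum are i.i.d.\ in $[0,1]$ with mean $2a$. So $\E z_*=v$ and $\Var z_*\le v$, and $z_*\ge v-G/4$ except with probability $16v/G^2$. When $z_*\ge v-G/4$, every $D'$ is accepted with conditional probability at most
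\[
\frac{z}{p\,(z-v+G/2)^2}\le\frac{16v}{pG^2},
\]
because the left side decreases in $z$ for $z>v-G/2$. Let $Q$ be the law of $D$ under $\Pi$. We have shown that
\begin{equation}
\label{eq:fake}
\sum_{D}Q(D)\max_{D'}\Pr(D'\text{ accepted}\mid D)\le\frac{32v}{pG^2}.
\end{equation}
Here and below, $D$ ranges over training sets with distinct inputs.

\medskip\emph{Step 3: sampling the class.} Averaging over $B$, define
\[
\Lambda_h(D)=\Pr(D\mid h)/Q(D),\qquad\varphi_h(D,D')=\Pr(D'\text{ accepted}\mid h,D).
\]
Then $\E_{h\sim\Pi}[\Lambda_h(D)\varphi_h(D,D')]=\Pr(D'\text{ accepted}\mid D)$. Let $I$ be the mutual information between $h(x)$ and one training label of $x$. Under the joint law of $(h,D)$, given distinct inputs, $\ln\Lambda_h(D)$ has mean $nI$. Its negative part has mean at most $1$, since $t\ln(1/t)\le1$. Markov's inequality gives
\begin{equation}
\label{eq:trunc}
\sum_DQ(D)\,\E_{h\sim\Pi}\big[\Lambda_h(D)\mathbf 1\{\Lambda_h(D)>A\}\big]\le\varepsilon,\qquad A:=e^{(nI+1)/\varepsilon}.
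\end{equation}

Draw $h_1,\dots,h_L$ independently from $\Pi$, where $L=\lceil A^2N\ln(2M)/\varepsilon^2\rceil$, and let $\cH=\{h_1,\dots,h_L\}$. Choose the target uniformly from this list. The output of any augmenter, even one that knows the list, is accepted with probability at most
\[
S:=\varepsilon+\sum_DQ(D)\max_{D'}\frac1L\sum_{l=1}^L\Lambda_{h_l}(D)\,\varphi_{h_l}(D,D').
\]
Take the expectation over the list. By \eqref{eq:trunc}, the terms with $\Lambda_{h_l}(D)>A$ contribute at most $\varepsilon$. To the remaining terms apply (F4) for each $D$, with $R=(2M)^N$ choices of $D'$. The deviation term in (F4) is at most $\varepsilon$. With \eqref{eq:fake}, this gives $\E S\le3\varepsilon+32v/(pG^2)$.

Let $S'$ be the probability that a true sample is accepted when the target is uniform on the list. Its expectation over the list is the acceptance probability under $\Pi$. By \eqref{eq:small} and \eqref{eq:true},
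\begin{equation}
\label{eq:adv}
\E[S'-S]\ge1-5\varepsilon .
\end{equation}

\emph{Step 4: the VC dimension.} Let $\ell=\ln(1/p)$ and $u=n/d$. Since $K_b/n\le(1+\ln u)/u\le2/\sqrt u$, we have $\ell\ge1$ and $\ln u\le2\ell$.

There are two bounds on $I$. The entropy of $h(x)$ gives $I\le p\ln(e/p)$. Also, $I$ is at most the average divergence of the conditional label laws from any fixed law. Choosing the law given $h(x)=0$, which is Bernoulli$((a+b)/2)$, gives $I\le p\ln(2/b)\le p\ln(e/b)$. Apply the first bound to the first term of $K_b$ and the second bound to the second term. Then
\[
nI\le\frac{\varepsilon}{64}\big(d\ln(e/p)+d\ln u\big)\le\frac{\varepsilon d\ell}{16}.
\]
Moreover, $\ln N\le\ln(Cd)+2\ell$. Hence $\ln M$ and $\ln L-d\ell/8$ are at most $\ln d+\ell$ times a constant that depends only on $\varepsilon$ and $\eta_{\max}$. For $d\ge C_\varepsilon$, we obtain $M\le p^{-d}$ and $L\le p^{-d/4}$.

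Fix $d$ inputs, and fix $2^{d-1}$ patterns on them that each have at least $d/2$ ones. If $\cH$ shatters the inputs, distinct members of the list realize these patterns. A union bound over those members bounds the probability by $(Lp^{d/2})^{2^{d-1}}\le p^{d2^{d-3}}$. There are at most $M^d\le p^{-d^2}$ sets of inputs. So, for large $d$, the VC dimension exceeds $d$ with probability at most $p^{d(2^{d-3}-d)}\le\varepsilon$.

Since $S'-S\le1$, \eqref{eq:adv} now provides a list of VC dimension at most $d$ with $S'-S\ge1-6\varepsilon$. For this list and any augmenter, $S'-S$ is a lower bound on the total variation averaged over $(h,B)$.
\end{proof}

For halfspaces, we use a domain small enough that the random function of Step 1 is itself a halfspace. Inputs then repeat, and we handle this by Poissonization. Let $W$ be the difference of independent $\Poi(k(1-\eta))$ and $\Poi(k\eta)$ variables, and put $\psi(k,\eta)=\E\,\mathrm{sign}(W)$. Since $\eta\Pr(W=1)=(1-\eta)\Pr(W=-1)$,
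\begin{equation}
\label{eq:psi}
\partial_k\psi=(1-\eta)\Pr(W\in\{-1,0\})-\eta\Pr(W\in\{0,1\})=(1-2\eta)\Pr(W=0).
\end{equation}
Also $\psi(0,\eta)=0$ and $e^{-k}\le\Pr(W=0)\le1$.

\begin{lemma}[Sparse Halfspaces]
\label{lem:sparse}
Let $M,N\ge n\ge d$ and $\varepsilon\in(0,1)$. Put
\[
p=\frac d{4M},\qquad\lambda=n+\frac{2\sqrt n}\varepsilon,\qquad\lambda'=N-\frac{2\sqrt N}\varepsilon,\qquad F_0=\frac{1+p\eta'N}\varepsilon .
\]
If $\lambda'>0$ and $\Gamma:=M\psi(\lambda'/M,\eta')-M\psi(\lambda/M,\eta)>0$, then the uniform distribution on $\{(x,x^2,\dots,x^d):x\in[M]\}$ and the class $\cH$ of halfspaces satisfy
\[
\delta_{\cH,\mu}(n,\eta;N,\eta')\ge1-5\varepsilon-\frac4d-C\,\frac{M+F_0/p^2}{\Gamma^2}.
\]
\end{lemma}
\begin{proof}
Let the values $h(x)$ be i.i.d.\ Bernoulli$(p)$. Except with probability $4/d$, at most $d/2$ of them equal $1$. In that case $h\in\cH$, since its positive set is $\{x:\prod_{t:h(t)=1}(x-t)^2\le0\}$.

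By Chebyshev's inequality, $\Pr(\Poi(\lambda)<n)\le\varepsilon$ and $\Pr(\Poi(\lambda')>N)\le\varepsilon$. By discarding examples, an augmenter with error $\delta$ gives one with error at most $\delta+2\varepsilon$ from samples of size $\Poi(\lambda)$ to samples of size $\Poi(\lambda')$. We work with such samples, whose label counts are independent across inputs. Write $\psi=\psi(\lambda/M,\eta)$ and $\psi'=\psi(\lambda'/M,\eta')$.

For a dataset, let $R$ be the set of inputs at which label $0$ is strictly more frequent than label $1$. Define
\[
Z=\sum_{x\in R}\frac{p-h(x)}{p(1-p)},\qquad F=\sum_{x\in R}h(x).
\]
Accept the dataset if $Z\ge M\psi'-\Gamma/2$ and $F\le F_0$. In a true target sample, a positive input can lie in $R$ only if one of its labels is flipped, which has probability at most $\eta'N/M$. Hence
\[
\E Z=M\psi',\qquad\Var Z\le2M+\eta'N/p,\qquad\E F\le p\eta'N .
\]
A true sample is therefore rejected with probability at most $\varepsilon+4(2M+F_0/p^2)/\Gamma^2$.

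Now condition on the training set $D$. The values $h(x)$ remain independent, with means $v_x$, and $v_x<p$ exactly when label $0$ is strictly more frequent at $x$ in $D$. Thus
\[
z_*=\sum_x\frac{(p-v_x)_+}{p(1-p)}
\]
has mean $M\psi$. It is a sum of independent terms in $[0,2]$, so its variance is at most $M$. Every output has $\E[Z\mid D]\le z_*$. If its set $R$ has $\sum_{x\in R}v_x\ge2F_0$, Chebyshev's inequality gives $\Pr(F\le F_0\mid D)\le2/F_0\le2\varepsilon$. Otherwise $\Var(Z\mid D)\le4F_0/p^2$. Acceptance requires $z_*\ge M\psi+\Gamma/4$ or $Z-\E[Z\mid D]\ge\Gamma/4$. So the output is accepted with probability at most $2\varepsilon+16(M+4F_0/p^2)/\Gamma^2$.

The two acceptance probabilities differ by at most $\delta+2\varepsilon+4/d$, which proves the claim.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\hat h$ is replaced by $h$ in Definition~\ref{def:pad}, then by \eqref{eq:mix} the output has law exactly $P^N_{h,\eta'}$. Compare the two procedures conditionally on $U$, on the first $\lfloor n/2\rfloor$ examples and on $\hat h$. They agree when $U\le n$. Otherwise apply Lemma~\ref{lem:hide} with $a=\eta$, $j=\lceil n/2\rceil$, $k=N-U$ and $u=U-n$. With $r=\mu(\hat h\ne h)$, the error is at most
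\[
C\,\E\frac{r\,(U-n)_+}{\sqrt{1+Y}},\qquad Y=r(\eta n/2+N-U).
\]
The variables $U$ and $r$ are independent. Given $r$, we have $\Var Y\le\E Y$. We also have $\E Y\ge r\eta'n/2$, because $\eta'-\eta\le1-q\le C(\eta'-\eta)$. Put $g=(qN-n)_+=G_+/(1-2\eta)$. Then
\[
\big(\E(U-n)_+^2\big)^{1/2}\le g+\sqrt{(n+g)(1-q)}\le2g+\sqrt{n(1-q)} .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:inv}, the error is at most
\[
C\big(G_++\sqrt{n(\eta'-\eta)}\big)\,\E\frac r{\sqrt{1+\eta'nr}} .
\]
The function of $r$ is increasing and concave, vanishes at $0$, and equals $1/w(\eta,\eta')$ at $r=K_\eta/n$. Jensen's inequality and Lemma~\ref{lem:learn} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:hard} with $a=b=\eta$ and $a'=b'=\eta'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yield}]
Here $G=(1-2\eta)m$, so Theorem~\ref{thm:upper} gives the upper bound. Lemma~\ref{lem:hard} with $\varepsilon=1/2$ gives a class with error at least $1/2$ at $m_0=\lceil Cw(\eta,\eta)\rceil$. Since $w\ge1$, we have $m_0\asymp w(\eta,\eta)$. Apply Lemma~\ref{lem:sub}.
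\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $w_0=(n/d)\sqrt{1+\eta d}$, so that $\sqrt n\le w_0\le2n/\sqrt d$. Put $m_0=\lceil\alpha w_0\rceil$ for a large constant $\alpha$. For $d$ large in terms of $\alpha$, we have $m_0\le n$. Apply Lemma~\ref{lem:sparse} with $M=n$, $N=n+m_0$, $\eta'=\eta$ and $\varepsilon=1/20$. Then $\lambda'\le2M$ and $\lambda'-\lambda\ge m_0-120\sqrt n\ge m_0/2$. By \eqref{eq:psi}, $\Gamma\ge cm_0$. Also $M+F_0/p^2\le Cw_0^2$. The error is thus at least $3/4-4/d-C/\alpha^2\ge1/2$. Apply Lemma~\ref{lem:sub}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(i) The hypothesis says that $q\rho<1$, so $\eta<\eta'$. Whatever $\hat h$ is used, the padding augmenter has error at most $\Pr(U>n)$. This tends to $0$.

(ii) Let $g=\rho(1-2\eta')-(1-2\eta)>0$, and fix $\varepsilon\in(0,1)$. Apply Lemma~\ref{lem:sparse} with $M=jn$, where $j$ is a fixed integer with $j\ge2(\rho+1)^2/g$. Integrating \eqref{eq:psi} gives $(1-2\eta)k-k^2/2\le\psi(k,\eta)\le(1-2\eta)k$. For large $n$, it follows that
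\[
\Gamma\ge(1-2\eta')\lambda'-\frac{N^2}{2M}-(1-2\eta)\lambda\ge\frac{gn}2 .
\]
With the fixed parameters absorbed into the constant, $(M+F_0/p^2)/\Gamma^2=O(1/d)$ uniformly in $n\ge d$. The error is at least $1-5\varepsilon-O(1/d)$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Write $\Delta=b-a$.

\emph{Upper bound.} Train $\hat h$ on the first $\lfloor n/2\rfloor$ examples, add $m$ draws from $P_{\hat h,a}$ to the training set, and shuffle. We first replace $\hat h$ by $h$. Since $P_{h,\nu}=\frac12P_{h,a}+\frac12P_{h,2\nu-a}$, we may regard $j\sim\Bin(\lceil n/2\rceil,1/2)$ of the remaining training examples as draws from $P_{h,a}$. Condition on which these are, on all the other training examples and on $\hat h$. With $r=\mu(\hat h\ne h)$, Lemmas~\ref{lem:hide} and~\ref{lem:inv} bound the cost of the replacement by
\[
Cm\,\E\frac r{\sqrt{1+arj}}\le Cm\,\E\frac r{\sqrt{1+anr}}\le\frac{Cm}{w(b,a)}.
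\]
The last step uses Lemma~\ref{lem:learn} and concavity, as in the proof of Theorem~\ref{thm:upper}.

Next we replace the draws from $P_{h,a}$ by draws from $P_{h,\nu}$, one at a time, following \citet{aghsv}. We may assume $b>0$. Then
\[
\chi^2:=\chi^2(P_{h,a}\|P_{h,\nu})=\E\frac{(\nu(x)-a)^2}{\nu(x)(1-\nu(x))}\le\frac{2\Delta^2}b ,
\]
with $0/0=0$. Shuffle one draw from $P_{h,a}$ into $n$ draws from $P_{h,\nu}$. The likelihood ratio of the result with respect to $P_{h,\nu}^{n+1}$ is an average of $n+1$ i.i.d.\ terms, each with mean $1$ and variance $\chi^2$. Each replacement therefore costs at most $\frac12\sqrt{\chi^2/n}$, and the total is at most $m\Delta/\sqrt{bn}$.

\medskip\emph{Lower bound.} Lemma~\ref{lem:hard} with $(a',b')=(a,b)$, followed by Lemma~\ref{lem:sub}, gives $c\min\{1,m/w(b,a)\}$. It remains to prove $c\min\{1,m/w_1\}$, where $w_1=\sqrt{bn}/\Delta$ and $\Delta>0$. If $w_1\ge n$, this follows from the first bound. So assume $w_1<n$, and note that $w_1\ge1$.

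Let $m_0=\lceil\alpha w_1\rceil$ for a large constant $\alpha$, and let $N=n+m_0$. Then
\[
\theta:=\frac{bN}{(m_0\Delta)^2}\le\frac{\alpha+2}{\alpha^2}.
\]
Take $\cH=\{0\}$ and the uniform distribution on $[M]$. Let $\nu(x)=(a+b+\sigma(x)\Delta)/2$, where the $\sigma(x)$ are independent uniform signs. For an output $D'$, put $Z=\sum_{(x,y)\in D'}y\,\sigma(x)$. Accept $D'$ if its inputs are distinct, at most $16bN$ of its labels equal $1$, and $Z\ge n\Delta/2+m_0\Delta/4$.

For a true sample with distinct inputs, $Z$ has mean $N\Delta/2$ and variance at most $bN$. A true sample is thus rejected with probability at most $N^2/M+1/16+16\theta$.

Given a training set $D$ with distinct inputs, the signs remain independent. The mean of $\sigma(x)$ is $\Delta/(a+b)$ if $(x,1)\in D$, and is at most $0$ otherwise. Let $z_*$ be $\Delta/(a+b)$ times the number of ones in $D$. It has mean $n\Delta/2$ and variance at most $bn$. Any output that meets the first two conditions of the test has $\E[Z\mid D]\le z_*$ and $\Var(Z\mid D)\le16bN$. Acceptance requires $z_*-\E z_*$ or $Z-\E[Z\mid D]$ to be at least $m_0\Delta/8$. The output is therefore accepted with probability at most $N^2/M+64\theta+1024\theta$.

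For large $\alpha$ and $M$, the error at $m_0$ is at least $1/2$. Lemma~\ref{lem:sub} gives the second bound, and the larger of the two bounds has the order claimed.
\end{proof}

\end{document}
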